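\documentclass[12pt,a4paper,oneside,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The price of $NP/CLP$ equivalence]
{The Price of $NP/CLP$ Equivalence: Optimal Exponents for $l_p$ Minimization under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix a rational $p\in(0,1)$, and let $Ax=b$ be a rational system with $m$ independent equations and nullity $d$. We show that $\|x\|_p^p$ can be minimized over its solutions, within a factor $1+\eps$, in randomized time $(C_p\eps^{-1/(1+p)})^d$ and in deterministic time $(Cm^3/\eps)^{(m+1)/p}$, up to factors polynomial in the input length. Under the randomized Strong Exponential Time Hypothesis (SETH), neither of the exponents $1/(1+p)$ and $1/p$ can be lowered in large fixed dimension. The same bounds hold for finding a sparsest solution when $l_p$ and $l_0$ minimization are equivalent with margin $\eps$.
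\end{abstract}
\maketitle

\section{\textbf{Introduction}}

Let $A$ be an $m\times n$ matrix of rank $m<n$, let $b\neq0$, and write $d=n-m$ for the nullity of $A$. Sparse representation asks for a solution of
\begin{equation}
(P_0)\hspace{15mm}\min_x\|x\|_0\ \ \text{subject to}\ \ Ax=b,
\end{equation}
where $\|x\|_0$ is the size of the support of $x$. A standard continuous substitute is
\begin{equation}
(P_p)\hspace{15mm}\min_x\|x\|_p^p=\sum_i|x_i|^p\ \ \text{subject to}\ \ Ax=b,
\end{equation}
with $0<p<1$. Once the solution set is parameterized, $(P_p)$ is also the problem of robust $l_p$ regression in $d$ unknowns.

Peng, Yue and Li \cite{PYL} proved that all minimizers of $(P_p)$ solve $(P_0)$ when $p$ is below a positive constant $p^*(A,b)$, and called this $NP/CLP$ equivalence. An earlier result of this kind is in \cite{FM}, and estimates of the constant are in \cite{WYP}. The proof in \cite{PYL} uses Bauer's principle to place the minimizers among the extreme points of a polytope. Its authors note that there are too many of these points to search, and they hope that continuity makes $(P_p)$ easier to compute than $(P_0)$. This leaves a basic question: how much computation does the passage to $(P_p)$ save, and how does the saving depend on $p$?

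Ge, Jiang and Ye \cite{GJY} showed that $(P_p)$ is strongly NP-hard, but this statement is the same for every $p<1$. Sharper conditional lower bounds are known for regression with a cardinality constraint (see \cite{CO,GV} and the references there). As for algorithms, $(P_p)$ is solved by trying all $\binom nm\le n^d$ bases. For fixed $d$, a grid search reaches relative accuracy $\eps$ with about $\eps^{-d/p}$ evaluations. One can instead reduce the objective to about $d/\eps^2$ terms by sampling \cite{SZ,MMWY} and then try all bases, which takes about $\eps^{-2d}$ evaluations. We know of no better exponent in the literature, and of no matching lower bound.

This paper answers the question for every fixed rational $p\in(0,1)$ and rational data. Up to factors polynomial in the input length, accuracy $\eps$ is reached in time
\[
\big(C_p\,\eps^{-1/(1+p)}\big)^{d}\ \ \text{(randomized)}
\qquad\text{and in time}\qquad
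\big(Cm^3/\eps\big)^{(m+1)/p}.
\]
At $p=1/2$ the first bound replaces $\eps^{-2d}$ by $\eps^{-2d/3}$. Its constant does not depend on $d$, and as a consequence every fixed accuracy is reached in time $(2-c)^n$, with $c=c(p,\eps)>0$, for all shapes of $A$. Assuming randomized SETH, we prove that both exponents $1/(1+p)$ and $1/p$ are optimal in large fixed dimension, and that exact minimization needs time $n^{d-o(d)}$. Moreover, the hard systems satisfy $NP/CLP$ equivalence with margin $\eps$, in the sense of Definition \ref{def}. So the two exponents also describe the complexity of $(P_0)$ itself on such systems, whatever method is used.

The main new ingredients concern the exponent $1/(1+p)$. The algorithm rests on a quantitative form of Bauer's principle, which joins the sticky Brownian walk of Lovett and Meka \cite{LM} with Lewis weights \cite{Lewis,SZ} and with sampling in the spirit of Clarkson and Shor \cite{CS}. The lower bound rests on equilibrium measures \cite{Bjorck} and on the classical fact that $|t|^p$ is a Riesz kernel of order $1+p$ \cite{Landkof}. Sums of $p$-th powers were used to encode clauses in \cite{BGS}, for lattice problems with $p\ge1$, and Chinese remaindering was used in related reductions in \cite{Williams,SXY}. The exponent $1/p$ is more elementary. It comes from dynamic programming and from the use of Behrend's spheres \cite{Behrend} that Abboud, Bringmann, Hermelin and Shabtay \cite{ABHS} made for Subset Sum.

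Section 2 prepares the lemmas. Section 3 proves the upper and lower bounds, and Section 4 concludes.

Throughout, $p\in(0,1)$ is a fixed rational, $A$, $b$ and $\eps\in(0,1)$ are rational, and $L$ is their total bit length. We call $\|x\|_p^p$ the cost of $x$ and write $\nu$ for the optimal value of $(P_p)$. The cost is subadditive. Positive constants $c_p,C_p$ depend only on $p$ and may change from line to line. Running times count bit operations, and costs are evaluated to the precision required.

\section{\textbf{Preliminaries: Basic Solutions, a Random Walk and Flat Potentials}}

We begin by making the equivalence quantitative.

\begin{definition}\label{def}
A solution of $Ax=b$ is \emph{basic} if the columns in its support are linearly independent. It is an \emph{$\eps$-solution} if its cost is at most $(1+\eps)\nu$. The system has \emph{$NP/CLP$ margin $\eps$} (at $p$) if every basic $\eps$-solution solves $(P_0)$.
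\end{definition}

\begin{lemma}\label{basic}
The value $\nu$ is attained at a basic solution. From a rational solution $x$ and a rational $\xi>0$, one can compute in polynomial time a basic solution of cost at most $(1+\xi)\|x\|_p^p$.
\end{lemma}
\begin{proof}
For $i$ in the support of $x$, choose $c_i$ between $|x_i|^{p-1}$ and $(1+\xi)|x_i|^{p-1}$. Minimize $\sum c_i|y_i|$ over the solutions $y$ that vanish off this support and satisfy $x_iy_i\ge0$. This is a linear program, and an optimal vertex $y$ is basic. By H\"older's inequality,
\[
\|y\|_p^p\le\Big(\sum|x_i|^{p-1}|y_i|\Big)^p\Big(\sum|x_i|^p\Big)^{1-p}\le(1+\xi)\|x\|_p^p .
\]
The same argument applies to real $x$ with $\xi=0$. There are finitely many basic solutions, so the first claim follows.
\end{proof}

\begin{remark}
For the same reason, the system has a positive margin whenever all minimizers of $(P_p)$ solve $(P_0)$. In particular this is so for $p<p^*(A,b)$.
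\end{remark}

Next we choose coordinates on the null space. We use the Brascamp--Lieb inequality in Ball's form \cite{Ball}: if unit vectors $\theta_i\in\R^d$ and numbers $c_i>0$ satisfy $\sum c_i\theta_i\theta_i^T=I$, then $\int_{\R^d}\prod_i h(\langle\theta_i,z\rangle)^{c_i}dz\le(\int_\R h)^d$ for every integrable $h\ge0$.

\begin{lemma}\label{lewis}
One can compute in polynomial time a rational $n\times d$ matrix $W$, with range $\ker A$ and rows $W_i$, such that
\begin{itemize}
\item[(i)] the weights $w_i=\|W_i\|_2^p$ satisfy $\sum w_i\le2d$;
\item[(ii)] $\|Wz\|_p^p\le2d$ whenever $\|z\|_\infty\le1$;
\item[(iii)] the set $\{z:\|Wz\|_p^p\le7d\}$ has volume at most $C_p^d$.
\end{itemize}
\end{lemma}
\begin{proof}
We use the iteration of Cohen and Peng \cite{CP}. Let the columns of $V$ be a rational basis of $\ker A$, and let $v_i$ be the nonzero rows of $V$. For positive definite $M$ put
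\[
\Phi(M)=\sum_i(v_i^TM^{-1}v_i)^{p/2-1}v_iv_i^T .
\]
Define the distance between $M$ and $M'$ as the least $t$ with $e^{-t}M\preceq M'\preceq e^tM$. This metric is complete, and a termwise comparison shows that $\Phi$ contracts it by the factor $1-p/2$. Let $M_0$ be the fixed point and $U=VM_0^{-1/2}$. Write the nonzero rows of $U$ as $c_i^{1/p}\theta_i$ with unit vectors $\theta_i$. The fixed point equation says that $\sum c_i\theta_i\theta_i^T=I$. Taking the trace, applying H\"older's inequality and applying the Brascamp--Lieb inequality give, respectively,
\[
\sum c_i=d,\qquad \|Uz\|_p^p\le d^{1-p/2}\|z\|_2^p,\qquad
\int_{\R^d}e^{-\|Uz\|_p^p}dz\le\big(2\Gamma(1+1/p)\big)^d .
\]
Hence (i)--(iii) hold for $W=UT$ whenever $\|T\|,\|T^{-1}\|\le2$.

The distance from $I$ to $\Phi(I)$ is $L^{O(1)}$. Iterate $\Phi$ from $I$, rounding each iterate within distance $p/100$. The iterates stay within distance $L^{O(1)}$ of $I$, so polynomially many bits suffice. After polynomially many steps we have $M$ within distance $1/10$ of $M_0$. Take $W=VY$, with $Y$ a sufficiently accurate rational approximation of $M^{-1/2}$.
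\end{proof}

Bauer's principle places a minimizer at a vertex of the arrangement of all the hyperplanes $x_i=0$. The next lemma shows that little is lost if we keep only a sample of them and add a grid.

Fix $x^0\in\R^n$ and $\eta>0$, and put $f(z)=\|x^0+Wz\|_p^p$. For $W_i\ne0$ let $H_i=\{z:x_i^0+\langle W_i,z\rangle=0\}$. Form a random set $S$ by including each such $i$ independently with a probability $q_i\ge\min\{1,w_i/\eta\}$. Let $\mathcal G_l$ be the family of hyperplanes $z_a=t$ with $1\le a\le d$ and $t\in2^{-l}\eta\Z$. For $1\le j\le d$ put $l(j)=\lfloor\log_2(d/j)\rfloor$. Call a point \emph{admissible} if it is the only common point of hyperplanes $P_1,\dots,P_d$ with
\[
P_j\in\{H_i:i\in S\}\cup\mathcal G_{l(j)} .
\]

\begin{lemma}\label{walk}
For every $z^*\in\R^d$ there is a random admissible point $Z$, defined jointly with $S$, such that
\[
\|Z-z^*\|_\infty\le2\eta\qquad\text{and}\qquad \E f(Z)\le f(z^*)+2\eta^{1+p}d .
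\]
\end{lemma}
\begin{proof}
We move a point $Z_t$ inside a shrinking affine subspace $F$, starting with $Z_0=z^*$ and $F=\R^d$. Write $j=\dim F$ and call $l(j)$ the level. A hyperplane is \emph{active} if it contains $Z_t$ but does not contain $F$. To \emph{cut} by it means to name it $P_j$ and replace $F$ by $F\cap P_j$. While $j\ge1$, apply the first of the following rules that is available.
\begin{enumerate}
\item If a member of $\mathcal G_{l(j)}$ is active, cut by it.
\item If $H_i$ is active and $i$ has not been examined, \emph{examine} $i$: reveal whether $i\in S$, and cut by $H_i$ if so.
\item Run a standard Brownian motion in $F$ until rule 1 or rule 2 becomes available.
\end{enumerate}
Ties are broken in a fixed order, and the first two rules take no time. Each use of them lowers $j$ or examines a new index, so there are finitely many steps.

At level $l$ the point never crosses a member of $\mathcal G_l$. Hence it stays in one closed cube of side $2^{-l}\eta$ during that level. It follows that the process ends at an almost surely finite time $\tau$, and that $Z=Z_\tau$ is admissible with $\|Z-z^*\|_\infty\le2\eta$.

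At level $l$ the squared Euclidean displacement has drift $j>2^{-l-1}d$ and never exceeds $4^{-l}\eta^2d$. By optional stopping, given the history up to any stopping time, the expected time still to be spent at level $l$ is at most $2^{1-l}\eta^2$. Summing over $l$,
\begin{equation}\label{time}
\E[\text{remaining time}\mid\text{history}]\le4\eta^2 .
\end{equation}

Fix $i$ with $W_i\neq0$. The process $X_i(t)=x_i^0+\langle W_i,Z_t\rangle$ is a bounded continuous martingale, and its quadratic variation grows at rate at most $\|W_i\|_2^2$. Let $\sigma_i$ be its first zero, or $\tau$ if it has none. The function $|\cdot|^p$ is concave on each half-line, so $\E|X_i(\sigma_i)|^p\le|X_i(0)|^p$.

Let $E_i$ be the event that $i$ is examined. Outside $E_i$ we have $X_i(\tau)=X_i(\sigma_i)$, because the motion resumes from an unexamined $H_i$ only if $F\subseteq H_i$. When $i$ is examined, $X_i=0$. With conditional probability $q_i$ we then cut, and $X_i$ stays zero. Otherwise \eqref{time} and Jensen's inequality bound the conditional mean of $|X_i(\tau)|^p$ by $(4\eta^2\|W_i\|_2^2)^{p/2}\le2\eta^pw_i$. Since $(1-q_i)w_i\le\eta q_i$, we obtain
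\[
\E|X_i(\tau)|^p\le|X_i(0)|^p+2\eta^{1+p}q_i\,\mathbb P(E_i).
\]
Finally, $\sum_iq_i\mathbb P(E_i)$ is the expected number of cuts made by rule 2, which is at most $d$. Summing over $i$ proves the lemma.
\end{proof}

The remaining lemmas serve the lower bounds. The power $\eta^{1+p}$ now appears in the opposite direction.

\begin{lemma}\label{riesz}
Let $V(t)=\sum_{a\in X}\omega_a|t-a|^p$, where $X\subset\R$ is finite, $\omega_a\ge0$ and $\sum\omega_a\ge1$. If $0<\eta\le|t-a|\le M$ for all $a\in X$, then
\[
V(t)\ge\min_\R V+c_p\eta^{1+p}/M .
\]
\end{lemma}
\begin{proof}
Let $\eta\le|y|\le M$ and $\Delta(y,s)=|y+s|^p+|y-s|^p-2|y|^p$. The substitution $s=|y|/v$ gives
\begin{equation}\label{zero}
\int_0^\infty\frac{\Delta(y,s)}{s^{2+p}}\,ds
=\lim_{v\to\infty}\frac{(v+1)^{1+p}+(v-1)^{1+p}-2v^{1+p}}{(1+p)|y|}=0 .
\end{equation}
The binomial coefficients $\binom p{2k}$ are negative for $k\ge1$, so $\Delta(y,s)/s^2$ decreases on $(0,|y|]$. Therefore
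\[
\int_0^\eta\frac{\Delta(y,s)}{s^{2+p}}\,ds\ge\frac{\eta^{-1-p}}{1-p}\,\Delta(y,\eta).
\]
Let $\mu$ be the measure with density $s^{-2-p}$ on $[\eta,3M]$ and an atom of mass $\eta^{-1-p}/(1-p)$ at $\eta$. Its total mass is $|\mu|\le2\eta^{-1-p}/(1-p^2)$. For $s\ge3M$ we have $\Delta(y,s)\ge2(2^p-1)M^p$. So \eqref{zero} yields
\[
\int\Delta(y,s)\,d\mu(s)\le-\int_{3M}^\infty\frac{\Delta(y,s)}{s^{2+p}}\,ds\le-\frac{c_p}M .
\]
Put $y=t-a$, multiply by $\omega_a$ and sum. This gives
\[
-2|\mu|\big(V(t)-\min V\big)\le\int\big(V(t+s)+V(t-s)-2V(t)\big)\,d\mu(s)\le-\frac{c_p}M,
\]
which is the claim.
\end{proof}

\begin{lemma}\label{gadget}
Let $M\ge1$ be an integer, let $\emptyset\ne X\subseteq\{0,\dots,M\}$, and let $0<\xi\le1$. In time polynomial in $M$ and $\log(1/\xi)$ one can compute positive rationals $\gamma_a$ such that $V(t)=\sum_{a\in X}|\gamma_a(t-a)|^p$ and $v=\min_\R V$ satisfy
\begin{itemize}
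\item[(i)] $v\le2M^p$, and $V(a)\le v+\xi$ for all $a\in X$;
\item[(ii)] $V(t)\ge v+c_p\eta^{1+p}/M$ whenever $0<\eta\le1$ and $\operatorname{dist}(t,X)\ge\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
For nonnegative weights $\omega$ on $X$, put $U_\omega(t)=\sum\omega_a|t-a|^p$. This function is concave between consecutive support points of $\omega$, and increases as $t$ moves away from their convex hull. Its minimum is therefore attained on the support.

As in \cite{Bjorck}, let $\omega$ maximize $\sum\omega_a\omega_{a'}|a-a'|^p$ over probability vectors on $X$. The optimality conditions give a number $u$ such that $U_\omega\le u$ on $X$, with equality on the support. By the previous paragraph $U_\omega\ge u$ everywhere. So $U_\omega$ is constant on $X$.

Approximate each $|a-a'|^p$ within $\xi/8$ by a rational. By linear programming, find a probability vector $\omega'$ whose approximate potential varies by at most $\xi/4$ on $X$. The vector $\omega$ shows that one exists. Then $U_{\omega'}$ varies by at most $\xi/2$ on $X$. Choose rationals $\gamma_a>0$ with $\omega'_a\le\gamma_a^p\le\omega_a'+\xi/(4M^2)$. Now $V$ varies by at most $\xi$ on $X$, and $1\le\sum\gamma_a^p\le2$. This proves (i).

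For $-1\le t\le M+1$, (ii) follows from Lemma \ref{riesz} with $2M$ in place of $M$. For other $t$ it follows by monotonicity from the cases $t=-1$ and $t=M+1$.
\end{proof}

\begin{lemma}\label{simplex}
There is $\tau_p>0$ with the following property. If $\sum_jy_j=1$ and $\|y\|_p^p\le1+\tau$ with $\tau\le\tau_p$, then $\|y-e_j\|_1\le2(2\tau)^{1/p}$, where $y_j$ is an entry of largest modulus and $e_j$ is the $j$-th unit vector.
\end{lemma}
\begin{proof}
Let $a\ge a'$ be the two largest moduli, with $a'=0$ if there is only one entry. Concavity gives $(a+a')^p\le a^p+p(a')^p$. Together with subadditivity this yields $\|y\|_p^p\ge1+(1-p)(a')^p$. Hence $(a')^{1-p}\le1/2$ if $\tau_p$ is small.

Put $u=\sum_{i\ne j}|y_i|$ and $s=\sum_{i\ne j}|y_i|^p$. Then $u\le(a')^{1-p}s\le s/2$. Also $|y_j-1|\le u$, so $a^p\ge\min\{1,a\}\ge1-u$. Thus $1+\tau\ge a^p+s\ge1+s/2$. It follows that $u\le s^{1/p}\le(2\tau)^{1/p}$, and $\|y-e_j\|_1\le2u$.
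\end{proof}

\section{\textbf{Main Result: The Exponents $1/(1+p)$ and $1/p$}}

We first give the algorithms. They need no hypothesis on the system beyond those of Section 1.

\begin{theorem}\label{upper}
Fix a rational $p\in(0,1)$. A basic $\eps$-solution of a rational system can be computed
\begin{itemize}
\item[(a)] with probability at least $2/3$, in time $\big(C_p\eps^{-1/(1+p)}\big)^dL^{O(1)}$;
\item[(b)] deterministically, in time $(Cm^3/\eps)^{(m+1)/p}L^{O(1)}$, where $C$ is absolute.
\end{itemize}
If the system has $NP/CLP$ margin $\eps$, this solution solves $(P_0)$.
\end{theorem}
\begin{proof}
By Lemma \ref{basic} with $\xi=\eps/4$, it suffices to find any $(\eps/2)$-solution.

(a) We describe a routine that takes a solution $x^0$ and returns a solution $x$ such that, with probability at least $1/2$,
\begin{equation}\label{improve}
\|x\|_p^p\le\nu+\tfrac{\eps}{5}\|x^0\|_p^p .
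\end{equation}
After multiplying $b$ and $x^0$ by a power of two, we may assume $d/4\le\|x^0\|_p^p\le d$. Take $W$ from Lemma \ref{lewis}, and let $z^*$ minimize $f(z)=\|x^0+Wz\|_p^p$. By subadditivity $z^*$ lies in the star-shaped set $B=\{z:\|Wz\|_p^p\le2d\}$.

\emph{Step 1: locating $z^*$ within a unit cube.} If the cube $y+[-\frac12,\frac12]^d$ with $y\in\Z^d$ meets $B$, then $\|Wy\|_p^p\le4d$ by Lemma \ref{lewis}(ii). Since $B$ is connected, these points $y$ form a connected subset of the lattice graph, and it contains $0$. Search this graph from $0$, using a numerical test that accepts $y$ when $\|Wy\|_p^p\le4d$ and rejects it when $\|Wy\|_p^p>5d$. The cubes of accepted points lie in $\{z:\|Wz\|_p^p\le7d\}$. By Lemma \ref{lewis}(iii) the search returns a set $Y$ of at most $C_p^d$ points. Some $y\in Y$ has $\|y-z^*\|_\infty\le1/2$.

\emph{Step 2: listing admissible points.} Let $\eta$ be the largest reciprocal of an integer with $\eta^{1+p}\le\eps/320$. In particular $\eta\le1/4$. Draw $S$ as in Lemma \ref{walk}, with dyadic probabilities $q_i\le2w_i/\eta$. Then $\E|S|\le4d/\eta$. If $|S|>16d/\eta$, which has probability at most $1/4$, return $x^0$. Otherwise, for every $y\in Y$, list the admissible points defined by sampled hyperplanes and by grid hyperplanes that meet $y+[-1,1]^d$.

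To count them, let $k_l$ be the number of $j$ with $l(j)=l$, for $0\le l\le\log_2d$. This is the number of integers in $(2^{-l-1}d,2^{-l}d]$. Hence $2^{-l-2}d\le k_l\le2^{-l}d$, $\sum k_l=d$ and $\sum lk_l\le2d$. At level $l$ we choose $k_l$ hyperplanes out of at most $19\cdot2^ld/\eta$. So the number of choices for each $y$ is at most
\[
\prod_l\Big(\frac{19e\,2^ld}{\eta k_l}\Big)^{k_l}\le\prod_l\Big(\frac{76e\,4^l}{\eta}\Big)^{k_l}\le\Big(\frac{16\cdot76e}{\eta}\Big)^d .
\]
Each choice requires solving one $d\times d$ linear system.

\emph{Step 3: accuracy.} The point $Z$ of Lemma \ref{walk} is on the list, because $\frac12+2\eta\le1$. Since $f(Z)-\nu\ge0$, Markov's inequality shows that with probability at least $3/4$,
\[
f(Z)-\nu\le8\eta^{1+p}d\le\tfrac{\eps}{10}\|x^0\|_p^p .
\]
Evaluate $f$ on the list within $\frac\eps{20}\|x^0\|_p^p$, and return $x^0+Wz$ for the best $z$. This gives \eqref{improve} with probability at least $1/2$.

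\emph{Step 4: iteration.} Start from the solution $x^0$ of least Euclidean norm. If $x^*$ solves $(P_p)$, then $\|x^0\|_p^p\le n\|x^0\|_2^p\le n\|x^*\|_2^p\le n\nu$. After $O(\log n)$ successful rounds, \eqref{improve} brings the cost below $2\nu$, and one more round brings it below $(1+\eps/2)\nu$. In each round we repeat the routine $O(\log n)$ times and keep the best point, so all rounds succeed with probability at least $2/3$. The matrix $W$ is the same in every round, so a round adds only $L^{O(1)}$ bits to the common denominator of the current solution.

(b) Choose a basis $B$ among the columns of $A$. While some entry of $B^{-1}A$ exceeds $2$ in modulus, make the corresponding column exchange, as in \cite{AK}. Each exchange at least doubles $|\det B|$, so this takes polynomial time. Multiply the system by $B^{-1}$ and rescale $b$. We may now assume that $A$ contains the identity, that its columns satisfy $\|a_j\|_\infty\le2$, and that $\|b\|_\infty=1$. Every solution has $\|x\|_p\ge\|x\|_1\ge1/2$, so $1/2\le\nu\le m$.

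Put $r=\lceil m^{1/p}\rceil$ and $1/\delta=\lceil4m(8m/\eps)^{1/p}\rceil$. Let $[\,\cdot\,]$ denote entrywise rounding toward zero to $\delta\Z$. A \emph{step} is a pair $(j,t)$ with $t\in\delta\Z$ and $|t|\le r$. It has displacement $[ta_j]$ and price $|t|^p$. Consider walks of $m$ steps in $\delta\Z^m\cap[-2r,2r]^m$ that start at $0$ and end within $3m\delta$ of $b$ in the maximum norm.

A basic minimizer $x^*$ has at most $m$ nonzero entries, and $\|x^*\|_1\le r$. The steps $(j,[x_j^*])$, completed by zero steps, thus form such a walk of price at most $\nu$. A shortest path computation finds a walk of price at most $\nu+\eps/8$. Its graph has at most $mn(4r/\delta+1)^{m+1}\le mn(Cm^3/\eps)^{(m+1)/p}$ edges.

The sum $x'$ of the vectors $te_j$ along this walk satisfies $\|b-Ax'\|_\infty\le4m\delta$. Adding the residual on the identity columns gives a solution of cost at most
\[
\nu+\eps/8+m(4m\delta)^p\le\nu+\eps/4\le(1+\eps/2)\nu .\qedhere
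\]
\end{proof}

The constant in part (a) does not depend on $d$, so we can combine it with Prange's idea of guessing zeros \cite{Prange}.

\begin{corollary}\label{cor}
For all $m<n$, a basic $\eps$-solution can be computed with probability at least $2/3$ in time $2^{(1-c_p\eps^{1/(1+p)})n}L^{O(1)}$.
\end{corollary}
\begin{proof}
Write the bound of Theorem \ref{upper}(a) for accuracy $\eps/2$ as $K^dL^{O(1)}$ with $K\ge1$, and put $d'=\lfloor d/(2K)\rfloor$. If $d<n/3$, try all bases; there are at most $2^{0.92n}$. Otherwise $d'\ge n/(6K)-1$, and it suffices to achieve time $2^{n-d'}L^{O(1)}$. For $d'=0$ we again try all bases.

For $d'\ge1$, delete $d-d'$ random columns. If the rank is still $m$, apply Theorem \ref{upper}(a) to the remaining system, which has nullity $d'$. Fix a basis that contains the support of a minimizer. It survives the deletion with probability $\binom d{d'}/\binom n{d-d'}\ge(2K)^{d'}2^{-n}$. So $O(2^n(2K)^{-d'})$ trials suffice, each taking time $K^{d'}L^{O(1)}$.
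\end{proof}

We turn to the lower bounds. By SETH we mean the randomized form of the hypothesis of Impagliazzo and Paturi \cite{IP}: for every $\theta>0$ there is $k\ge3$ such that no bounded-error algorithm decides satisfiability of $k$-CNF formulas on $N$ variables in time $O(2^{(1-\theta)N})$.

\begin{theorem}\label{lower}
Assume SETH. Fix a rational $p\in(0,1)$ and constants $0<\kappa<1$ and $c\ge1$. Consider either of two tasks on systems promised to have $NP/CLP$ margin $\eps$: finding an $\eps$-solution, or solving $(P_0)$.
\begin{itemize}
\item[(a)] For every sufficiently large fixed $d$, no bounded-error algorithm performs the task for nullity $d$ in time $O\big(\max\{n,\eps^{-1/(1+p)}\}^{\kappa d}L^c\big)$.
\item[(b)] For every sufficiently large fixed $m$, no bounded-error algorithm performs the task for $m$ equations in time $O\big(\eps^{-\kappa m/p}L^c\big)$.
\end{itemize}
\end{theorem}
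\begin{proof}
Write $\kappa=1-4\theta$, take $k$ from SETH, and let $\varphi$ be a $k$-CNF formula on $N$ variables. We build systems from $\varphi$, run the supposed algorithm within its time limit, and check the assignment that we read from its output. An unsatisfiable formula is then never accepted. So we need to analyse, and to verify the promise for, satisfiable formulas only. In this proof, constants in $O(\cdot)$ may depend on everything except $N$ and $\varphi$.

(a) Put $g=\lceil2k/\theta\rceil$ and fix $d$. After adding $O(1)$ dummy variables we have $N=dg\ell$. Split the variables into groups of size $\ell$, indexed by pairs $(i,j)$ with $i\le d$ and $j\le g$. For large $N$ we can choose distinct primes $q_{ij}\in[2^\ell,2^{\ell+1}]$. A residue modulo $q_{ij}$ encodes an assignment of group $(i,j)$ through its last $\ell$ binary digits. A vector $z\in\Z^d$ then encodes a full assignment through the residues $z_i\bmod q_{ij}$. Put
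\[
s=2^{(\ell+1)g},\qquad Q=2^{(\ell+1)k},\qquad M=kQs,\qquad\eta=\frac1{3kQ}.
\]
By the Chinese remainder theorem, every assignment is encoded by some $z\in\{0,\dots,s\}^d$.

\emph{Constraints.} For each set $T$ of $k$ groups, define $\lambda_T(z)=\sum_{(i,j)\in T}e^T_{ij}z_i$. Here $0\le e^T_{ij}<Q$ is congruent to $1$ modulo $q_{ij}$ and to $0$ modulo the other primes of $T$. For integer $z$ we have $\lambda_T(z)\equiv z_i\pmod{q_{ij}}$ for all $(i,j)\in T$. Let $X_T$ consist of those $a\in\{0,\dots,M\}$ whose residues satisfy all clauses with variables in the groups of $T$. Reject $\varphi$ if some $X_T$ is empty. Add $d$ further constraints, with forms $z_i$ and sets $\{0,\dots,s\}$.

We now have $J=d+\binom{dg}k$ constraints $\lambda_T(z)\in X_T$, where $T$ from now on ranges over all of them. They can hold simultaneously exactly when $\varphi$ is satisfiable, and every $z$ that meets them encodes a satisfying assignment.

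\emph{The system.} Let $\beta$ be a rational between $\frac12c_p\eta^{1+p}/M$ and $c_p\eta^{1+p}/M$, where $c_p\le1$ is the constant of Lemma \ref{gadget}. Apply that lemma to each $X_T$ with $\xi=\beta/(3J)$, obtaining coefficients $\gamma_{T,a}$ and minima $v_T$. Define
\[
x(z)_{T,a}=\gamma_{T,a}\big(\lambda_T(z)-a\big),\qquad a\in X_T .
\]
The affine map $z\mapsto x(z)$ is injective and never zero, because of the last $d$ constraints. Its image is therefore the solution set of a system $Ax=b$ of nullity $d$ with $b\neq0$ and $n\le J(M+1)$. Choose a rational $\eps$ between $\beta/(18JM^p)$ and $\beta/(9JM^p)$.

\emph{Correctness.} Suppose $\varphi$ is satisfiable. Lemma \ref{gadget}(i) gives $\nu\le\sum v_T+\beta/3\le3JM^p$. So every $\eps$-solution $x(z)$ has cost less than $\sum v_T+\beta$. By Lemma \ref{gadget}(ii), each $\lambda_T(z)$ is within $\eta$ of some $a_T\in X_T$. In particular $z$ is within $\eta$, coordinatewise, of an integer vector $\bar z$. Then $|\lambda_T(\bar z)-a_T|\le kQ\eta+\eta<1$, so $\lambda_T(\bar z)=a_T$ for all $T$. Thus $\bar z$ encodes a satisfying assignment.

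A solution has at most one zero coordinate for each $T$. The sparsest solutions are therefore exactly those that meet all the constraints, and they too give satisfying assignments. Finally, the only coordinates of the $\eps$-solution $x(z)$ that can vanish are the $(T,a_T)$, and these vanish in $x(\bar z)$. So the support of $x(\bar z)$ lies in that of $x(z)$. If $x(z)$ is basic, the two are equal. Hence the system has margin $\eps$.

\emph{Time.} Both $n$ and $\eps^{-1/(1+p)}$ are
\[
O(M/\eta)=O\big(2^{\ell(g+2k)}\big)=O\big(2^{(1+\theta)N/d}\big).
\]
The construction time and $L^c$ are $O(M^{c'})$, where $c'$ does not depend on $d$. For $d\ge c'/\theta$ the total time is at most $2^{(1+\theta)(1-3\theta)N}N^{O(1)}$. This contradicts SETH.

(b) Put $g=\lceil ck/\theta\rceil$ and $K=\binom gk$. Fix a large $m$ and let $r=\lfloor(m-K)/g\rfloor$. Pad $N$ to $N=gr\ell$ and put $s=2^\ell$. Split the variables into $g$ equal blocks, and identify the assignments of a block with $\{0,\dots,s-1\}^r$.

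\emph{The systems.} We build one system for each of the $O(s^{2g})$ vectors $\rho\in\{0,\dots,rs^2\}^g$. For each set $T$ of $k$ blocks, let $\Lambda_T$ consist of the tuples $y=(y_i)_{i\in T}$ that have $\|y_i\|_2^2=\rho_i$ for all $i\in T$ and satisfy all clauses with variables in these blocks. For each block $i$, put $c_{iT}=1$ for all but one of the sets $T\ni i$, and choose the last coefficient so that $\sum_{T\ni i}c_{iT}=0$. The unknowns are $x_{T,y}$ with $y\in\Lambda_T$, and the equations are
\begin{equation}\label{rows}
\sum_{y\in\Lambda_T}x_{T,y}=1\quad\text{for all }T,\qquad
\sum_{T\ni i}c_{iT}\sum_{y\in\Lambda_T}x_{T,y}\,y_i=0\quad\text{for all }i .
\end{equation}
These are $K+gr\le m$ scalar equations with integer coefficients of modulus at most $Ks$. Skip $\rho$ if they are inconsistent. Otherwise delete dependent equations, add new unknowns constrained to be zero until there are $m$ equations, and add one zero column so that $m<n$. We ignore the added unknowns below, since they vanish in basic and in sparsest solutions.

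Call a solution \emph{pure} if each of its $K$ parts $x_T$ is a unit vector $e_y$. In a pure solution, one of the copies of $y_i$ is the average of the others, and all copies lie on one sphere. By strict convexity they coincide. So a pure solution gives a satisfying assignment. Conversely, a satisfying assignment gives a pure solution for the appropriate $\rho$. Fix such a $\rho$.

\emph{Correctness.} Each part of a solution has a nonzero entry and has cost at least $1$. Hence $\nu=K$, and the sparsest solutions are exactly the pure ones. Choose a rational $\eps$ with $1/\eps=O(s^p)$ such that
\[
K\eps\le\tau_p\qquad\text{and}\qquad2K^2s\,(2K\eps)^{1/p}<1 .
\]
In an $\eps$-solution $x$, each part has cost at most $1+K\eps$. Replace each part by the unit vector at its largest entry, obtaining $\bar x$. By Lemma \ref{simplex}, $\|x-\bar x\|_1\le2K(2K\eps)^{1/p}$. So $\bar x$ violates each equation of \eqref{rows} by an integer of modulus less than $1$, and is a pure solution. Its support lies in that of $x$, so $x=\bar x$ if $x$ is basic. Thus the system has margin $\eps$, and either task yields a satisfying assignment.

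\emph{Time.} We have $n=O(2^{kN/g})$, so $L^c$ and the time to build one system are at most $2^{\theta N}N^{O(1)}$. Also $\eps^{-\kappa m/p}=O(s^{\kappa m})$ and $m\le gr+K+g$. The total time over all $\rho$ is at most
\[
2^{(\kappa+\theta)N+(K+3g)\ell}N^{O(1)} .
\]
For large $m$ we have $(K+3g)\ell=(K+3g)N/(gr)\le\theta N$. The time is then at most $2^{(1-2\theta)N}N^{O(1)}$, which contradicts SETH.
\end{proof}

\begin{remark}
The dimension is fixed in Theorem \ref{lower}, so the lower bounds survive any additional factor that depends only on $d$ or only on $m$. An exact minimizer is an $\eps$-solution, so part (a) also shows that, under SETH, solving $(P_p)$ exactly needs time $n^{d-o(d)}$ in large fixed nullity. The search through extreme points is thus essentially optimal there. Theorem \ref{upper}(a) improves on it once $\eps$ is much larger than $(d/n)^{1+p}$.
\end{remark}

The theorems also bear on the choice of $p$ raised in \cite{PYL}. Let $\eps(p)$ be the supremum of the margins of a system at $p$. In the bound for few equations, the quantity to make small is $\eps(p)^{-1/p}$. It need not be small either near $0$ or near $p^*(A,b)$.

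\begin{example}
The $3\times4$ system of \cite[Example 1]{PYL} has three basic solutions,
\[
(1.45,\,2,\,0,\,0)^T,\qquad(0.1,\,0,\,3,\,0.4)^T,\qquad\big(0,-\tfrac4{27},\tfrac{29}9,\tfrac{58}{135}\big)^T .
\]
For $p=1/10$, $1/3$ and $1/2$ their costs increase in this order, and $\eps(p)$ is about $0.338$, $0.105$ and $0.0238$. The corresponding values of $\eps(p)^{-1/p}$ are about $51000$, $860$ and $1760$. The smallest of the three exponents has the largest margin, but the middle one has the smallest value of $\eps(p)^{-1/p}$.
\end{example}

\section{\textbf{Conclusions}}

For fixed rational $p\in(0,1)$ and rational data, we have determined how the worst-case running time for $(P_p)$ grows with the accuracy. In large fixed dimension the exponent of $1/\eps$ is asymptotically $d/(1+p)$ in terms of the nullity and $m/p$ in terms of the number of equations. The upper bounds are unconditional, and the lower bounds assume randomized SETH. The same exponents govern $(P_0)$ on systems with $NP/CLP$ margin $\eps$. Under that hypothesis, and in terms of these parameters, passing to the continuous problem is therefore an essentially optimal way to find a sparsest solution.

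Two questions remain. We do not know whether the factor $m^{O(m/p)}$ in Theorem \ref{upper}(b) can be reduced to $C_p^m$. Also, the saving in Corollary \ref{cor} vanishes with $\eps$, and we have not decided whether $(P_p)$ can be solved exactly in time $(2-c_p)^nL^{O(1)}$.

\end{document}
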